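# REVEALED BUT STILL UNREADABLE: ALL-OR-NOTHING ACCESSIBILITY LAWS IN NOISY LATENT PARITY CODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A probe can have nonzero correlation with a latent factor and still learn almost nothing about it. In a random dense parity code of length $m$ and rate $R$, local and low-order probes are known to have zero accessibility up to order $H_2^{-1}(R)m$. We show that on every noisy symmetric channel, unreadability extends strictly beyond this order. For local probes we find the exact threshold $Rm/C$, where $C$ is the capacity. Below it, even the best subset of coordinates carries exponentially little signal. Above it, accessibility is exponentially close to one. For interaction probes we prove an all-or-nothing transition in the rate at every order. We bound the critical order on both sides, and determine it exactly at all sufficiently small positive rates through a regularized matrix logarithm. We also find the exact capacity of the full interaction interface. It is smaller than $C$ unless the channel is equivalent to a BSC, so a factor can be recoverable and yet unreadable by score interactions of every order.

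## 1 INTRODUCTION

How large must a probe be before it can actually read a latent factor? Two orders are relevant:

- the **reveal order**, at which an interface first carries nonzero signal;
- the **readout order**, at which that signal stops being negligible.

Anonymous (2027) determines the reveal order in noisy latent parity codes. It equals the minimum witness weight, both for coordinate-local probes and for interaction probes. For random dense mixing below capacity, their Theorem 5 shows that each latent bit is recoverable from the full representation, but has zero accessibility below order $(\alpha_\star-o(1))m$, where $\alpha_\star=H_2^{-1}(R)$. They also note that a single first witness is exponentially weak.

This does not determine the readout order. Past $\alpha_\star m$ there are exponentially many witnesses. A local probe can search for a subset rich in them, and an interaction probe can combine all of them with arbitrarily large coefficients. We bound the best such probes, chosen with full knowledge of the code. Our contributions are:

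- We prove that the local readout order is $(R/C+o(1))m$. The result holds simultaneously for all targets whose witness complexity is linear in $m$.
- We prove that interaction probes remain uninformative strictly beyond $\alpha_\star m$, at every rate below capacity. At every order, their accessibility has an all-or-nothing transition in the rate.
- We define an interaction capacity $\Phi(\alpha)$ for order $\alpha m$. All rates below it are readable, and it gives the exact readout order on an interval of rates $0<R<R_0$.
- We determine in closed form the rate above which interactions of every order fail.

For interactions of intermediate order at rates above $R_0$, we give two-sided bounds and a criterion for them to coincide. We do not prove that they always coincide.

**Related work.** The model and both interfaces are those of Anonymous (2027). Secrecy against a chosen subset of coordinates is the subject of wiretap channel II. Without noise, unstructured random codes achieve optimal semantic secrecy (Goldfeld et al., 2016), while linear codes do not (Ruzomberka et al., 2023). Haramaty et al. (2017) show that noise strengthens bounded independence.

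The closest technical work is Doron et al. (2026), who prove discrepancy bounds for random linear codes against large families of scalar tests. We share with them, and with Alon et al. (1999), the method of adding one generator at a time. Our local law needs only a scalar estimate of that kind. The interaction law needs simultaneous control of a space of exponential dimension. For this we prove an analogue, for linear cosets, of random matrix paving (Bourgain & Tzafriri, 1991; Tropp, 2008).

Combining many light parity checks is the idea behind statistical decoding (Al Jabri, 2001; Carrier et al., 2022). Bogdanov et al. (2025) prove limits on related decoders in terms of advice size. Our bounds restrict only the degree. Low-degree estimation bounds were developed by Schramm & Wein (2022). Yu & Zadik (2026) treat parity codes with polynomials that have low degree in the matrix as well as the observation, whereas our probes depend arbitrarily on the matrix. The term "all-or-nothing" follows Reeves et al. (2019). Our amplification step uses the small-error polynomials for OR of Kahn et al. (1996) and Buhrman et al. (1999).

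## 2 NOISY LATENT PARITY CODES AND PROBE INTERFACES

Logarithms are base two. Let $Z$ be uniform on $\{\pm1\}^k$, with Walsh characters $\chi_q$. Let $A\in\mathbb F_2^{m\times k}$ have rows $a_j$, and put $U_j=\chi_{a_j}(Z)$. Given $Z$, the outputs $Y_j\sim W(\cdot\mid U_j)$ are independent. The scores are $S_j=s(Y_j)$, where
$$s(y)=\frac{w(y\mid+1)-w(y\mid-1)}{w(y\mid+1)+w(y\mid-1)}.$$
Let $Q$ be the law of the score under a uniform input, and let $\kappa=\mathbb E_Q[s^2]$.

**Assumption 1 (Noisy symmetric channel).** $W$ is binary-input symmetric and $0<\kappa<1$.

The excluded case $\kappa=1$ is noiseless. There, one witness already reads a parity perfectly.

The law $Q$ is symmetric, and given $U_j=u$ the score has density $1+us$ with respect to $Q$. Hence the variables $\xi_j=U_jS_j$ are i.i.d. and independent of $Z$, with
$$\mathbb E\xi_j=\mathbb E\xi_j^2=\kappa,\qquad C=\mathbb E\log(1+\xi_j).$$
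The posterior of $Z$ given $Y_O$ depends only on $S_O$.

A target is a function $T=\sum_{q\ne0}\widehat T(q)\chi_q(Z)$ of unit variance. Its witness complexity is
$$r_T(A)=\min\{|v|:\widehat T(A^\top v)\neq0\}.$$

**Definition 1 (Accessibility).** Put $\mathrm{Acc}_O(T)=\|\mathbb E[T\mid Y_O]\|_2$ and $\mathrm{Loc}_r(T)=\max_{|O|\le r}\mathrm{Acc}_O(T)$. Let $\mathrm{Int}_r(T)$ be the norm of the projection of $T$ onto the span of the monomials $S_v=\prod_jS_j^{v_j}$ with $|v|\le r$.

Set $\mu=\sqrt\kappa$, and let $\nu$ be the law of $m$ independent signs $\eta_j$ of mean $\mu$. Write $\psi_v(\eta)=\prod_j\eta_j^{v_j}$, so that $\langle\psi_v,\psi_w\rangle_\nu=\mu^{|v+w|}$. For a given order $r$, let $\Pi_q$ be the projection in $L_2(\nu)$ onto
$$\mathrm{span}\{\psi_v:|v|\le r,\ A^\top v=q\}.$$

**Proposition 1 (Componentwise accessibility).** *For every $A$ and $T$,*
$$\mathrm{Acc}_O(T)^2=\sum_q\widehat T(q)^2\,\mathrm{Acc}_O(\chi_q)^2,\qquad \mathrm{Int}_r(T)^2=\sum_q\widehat T(q)^2\,\|\Pi_q1\|_\nu^2 .$$

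In particular, interaction accessibility depends on the channel only through $\kappa$.

From now on $A$ is uniformly random. "With high probability" refers to $A$ as $m\to\infty$. Implied constants may depend on the channel and on all fixed parameters.

## 3 THE CAPACITY OF A LOW-ORDER INTERFACE

### 3.1 A REGULARIZED MATRIX LOGARITHM

For $0\in F\subseteq\mathbb F_2^n$, consider the positive definite matrix $G_F=(\mu^{|v+w|})_{v,w\in F}$, and define
$$\varphi(F)=(G_F\log G_F)_{00}.$$
Write $\varphi(n,r)$ when $F$ is the Hamming ball of radius $r$ about $0$.

**Definition 2 (Interaction capacity).**
$$\Phi(\alpha)=\lim_{n\to\infty}\frac{\varphi(n,\lfloor\alpha n\rfloor)}{n},\qquad C_\kappa=1-H_2\Big(\frac{1-\sqrt\kappa}{2}\Big).$$

### 3.2 A ONE-COORDINATE BOUND

For $0<x\le1$, let $\ell_x$ be the affine function that agrees with $\log$ at the two points
$$\omega_\pm(x)=\tfrac12\Big(1+x\pm\sqrt{(1-x)^2+4\kappa x}\Big).$$
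For $\alpha,\beta\in[0,1]$, define
$$\Theta(\alpha,\beta)=\inf_{0<x\le1}\Big\{\ell_x\big(1+\kappa x-\beta(1-\kappa)(1-x)\big)+\alpha\log\tfrac1x\Big\}.\tag{1}$$
This function is nondecreasing in $\alpha$ and nonincreasing in $\beta$.

**Proposition 2 (Properties of the interaction capacity).**

*(i) The limit defining $\Phi$ exists and equals the supremum over $n$. On $[0,1]$, $\Phi$ is continuous, concave and nondecreasing, with $\Phi(0)=0$ and $\Phi(1)=C_\kappa$.*

*(ii) $\Phi(\alpha)\le\Theta(\alpha,0)\le C_\kappa$. For $0<\alpha\le1/2$, also $\Theta(\alpha,0)<H_2(\alpha)$.*

*(iii) $\Phi(\alpha)=\alpha\log(e\kappa/\alpha)+o(\alpha)$ as $\alpha\to0$.*

*(iv) $C_\kappa\le C$, with equality exactly when $|s|$ is almost surely constant, that is, when $W$ is equivalent to a BSC.*

## 4 ALL-OR-NOTHING LAWS

In Theorems 1 and 2, $k=\lfloor Rm\rfloor$ with $0<R<C$.

**Theorem 1 (Exact local readout law).** *Fix $\varepsilon,\beta>0$. With high probability:*

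*(i) if $r\le(R/C-\varepsilon)m$, then $\mathrm{Loc}_r(T)\le2^{-\Omega(m)}$ simultaneously for all $T$ with $r_T(A)\ge\beta m$;*

*(ii) if $(R/C+\varepsilon)m\le r\le m$, then $\mathrm{Loc}_r(T)\ge1-2^{-\Omega(m)}$ simultaneously for all $T$.*

The condition on $T$ in (i) cannot be weakened to sublinear witness complexity. A parity with a witness of weight $w\le r$ has accessibility at least $\kappa^{w/2}$.

**Theorem 2 (Interaction readout law).** *Fix $\alpha,\beta\in(0,1]$ and let $r=\lfloor\alpha m\rfloor$.*

*(i) If $R<\Phi(\alpha)$, then $\mathbb E_A\,\mathrm{Int}_r(T)^2\ge1-2^{-\Omega(m)}$, uniformly over targets fixed independently of $A$.*

*(ii) If $R>\max\{\Phi(\alpha),\Theta(\alpha,\beta)\}$, then with high probability $\mathrm{Int}_r(T)\le2^{-\Omega(m)}$ simultaneously for all $T$ with $r_T(A)\ge\beta m$.*

The difficulty in (ii) is cancellation. Witnesses are correlated, so a combination with huge coefficients could have small norm and substantial signal. We exclude this by showing that the Gram matrix of the witnesses has least eigenvalue at least $1/2$.

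The transition is abrupt even where the two conditions of Theorem 2 leave a gap.

**Theorem 3 (All-or-nothing at every order).** *There are integers $k_c(m,r)$, depending on $W$ only through $\kappa$, with the following property. For every $\varepsilon>0$ there is $c>0$ such that, for all large $m$, all $0\le r\le m$, all $k\ge1$, and every target fixed independently of $A$,*
$$\mathbb E_A\,\mathrm{Int}_r(T)^2\ \begin{cases}\ge1-2^{-cm},&k\le k_c(m,r)-\varepsilon m,\\ \le2^{-cm},&k\ge k_c(m,r)+\varepsilon m.\end{cases}$$

## 5 RANDOM DENSE MIXING: HOW FAR UNREADABILITY EXTENDS

Let $\alpha_\star=H_2^{-1}(R)\in(0,1/2)$. For $R<C_\kappa$, define
$$\alpha_+=\min\{\alpha:\Phi(\alpha)=R\},\qquad \alpha_-=\sup\big\{\alpha\in[0,1]:\max\{\Phi(\alpha),\Theta(\alpha,\alpha_\star)\}<R\big\}.$$

**Theorem 4 (Recoverable and revealed, yet unreadable).** *Let $k=\lfloor Rm\rfloor$ with $0<R<C$, and fix $\varepsilon>0$. With high probability, $Z$ is decodable from $Y$ with error $2^{-\Omega(m)}$, and (i)–(iii) hold for all $i\in[k]$ and $r\le m$.*

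*(i) $\mathrm{Loc}_r(Z_i)\le2^{-\Omega(m)}$ if $r\le(R/C-\varepsilon)m$, and $\mathrm{Loc}_r(Z_i)\ge1-2^{-\Omega(m)}$ if $r\ge(R/C+\varepsilon)m$.*

*(ii) If $R>C_\kappa$, then $\mathrm{Int}_r(Z_i)\le2^{-\Omega(m)}$ at every order.*

*(iii) If $R<C_\kappa$, then $\mathrm{Int}_r(Z_i)\le2^{-\Omega(m)}$ if $r\le(\alpha_--\varepsilon)m$, and $\mathrm{Int}_r(Z_i)\ge1-2^{-\Omega(m)}$ if $r\ge(\alpha_++\varepsilon)m$.*

*The constants in (iii) satisfy*
$$\alpha_\star<\sup_{0<x<1}\frac{R-\ell_x(1+\kappa x)}{\log(1/x)}\le\alpha_-\le\alpha_+<\frac R{C_\kappa}.\tag{2}$$
*Moreover, $\alpha_-=\alpha_+$ whenever $\Theta(\alpha_+,\alpha_\star)<R$. There is $R_0(\kappa)>0$ such that this holds for all $0<R<R_0(\kappa)$.*

Thus two interfaces with the same reveal order can have very different readout orders, and either can be the stronger one.

**Example 1 (Interactions read first).** Take $\mathrm{BSC}(0.05)$ and $R=5/8$, the channel and rate of the benchmark in Anonymous (2027). Their theorem gives unreadability up to about $0.156m$. Theorem 4 extends local unreadability to the optimal value, about $0.876m$. Taking $x=0.4$ in (2) extends interaction unreadability past $0.20m$. Since $C_\kappa=C$, interactions succeed strictly before local probes do.

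**Example 2 (Interactions never read).** The erasure channel with erasure probability $1/2$ has $C=1/2$ and $C_\kappa\approx0.399$. At $R=0.45$, the local readout order is $0.9m$. No linear combination of score monomials, of any order, has more than exponentially small correlation with a latent bit.

## 6 CONCLUSION

Witness weight determines when signal first appears. Under noise, it does not determine when that signal becomes usable. Local readout is governed by Shannon capacity, and interaction readout by the single parameter $\kappa$. Our interaction bounds concern $L_2$ accessibility and do not address the sign of a polynomial. The main remaining problem is to evaluate $k_c(m,r)$ where the two conditions of Theorem 2 do not meet.

## REFERENCES

A. Al Jabri. A statistical decoding algorithm for general linear block codes. *Cryptography and Coding*, 2001.

N. Alon, M. Dietzfelbinger, P. B. Miltersen, E. Petrank, and G. Tardos. Linear hash functions. *Journal of the ACM*, 1999.

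Anonymous. Recoverable but unreadable: Exact accessibility laws in noisy latent parity codes and beyond. Submitted to ICLR, 2027.

A. Bogdanov, R. Chatterjee, Y. Li, and P. N. Vasudevan. Decoding balanced linear codes with preprocessing. arXiv:2510.14347, 2025.

J. Bourgain and L. Tzafriri. On a problem of Kadison and Singer. *J. Reine Angew. Math.*, 1991.

H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

K. Carrier, T. Debris-Alazard, C. Meyer-Hilfiger, and J.-P. Tillich. Statistical decoding 2.0: Reducing decoding to LPN. arXiv:2208.02201, 2022.

D. Doron, T. Leonov, J. Mosheiff, H. Navas, N. Resch, and J. Ribeiro. Discrepancy for random linear codes. arXiv:2606.24471, 2026.

R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

Z. Goldfeld, P. Cuff, and H. H. Permuter. Semantic-security capacity for wiretap channels of type II. *IEEE Trans. Inf. Theory*, 2016.

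E. Haramaty, C. H. Lee, and E. Viola. Bounded independence plus noise fools products. *CCC*, 2017.

J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: Exact and approximate. *Combinatorica*, 1996.

E. H. Lieb and W. Thirring. Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. *Studies in Mathematical Physics*, 1976.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

G. Reeves, J. Xu, and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.

E. Ruzomberka, H. Nikbakht, C. G. Brinton, D. J. Love, and H. V. Poor. Derandomizing codes for the binary adversarial wiretap channel of type II. arXiv:2307.04222, 2023.

T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.

J. A. Tropp. The random paving property for uniformly bounded matrices. *Studia Mathematica*, 2008.

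X. Yu and I. Zadik. Stable algorithms lower bounds for estimation. arXiv:2603.22192, 2026.

## A PROOFS FOR INTERFACE GEOMETRY

Throughout the appendices, $m$ is sufficiently large whenever an asymptotic bound is used. Write $V_F=\mathrm{span}\{\psi_v:v\in F\}$, and $V_r$ when $F$ is the ball of radius $r$. Let $\|\cdot\|_{\mathrm u}$ be the $L_2$ norm under the uniform measure on $\{\pm1\}^m$. Thus $\|\sum_vc_v\psi_v\|_{\mathrm u}^2=\sum_vc_v^2$.

*Proof of Proposition 1.* Let $L(s)=\prod_{j\in O}(1+s_j)$. With coordinatewise products, the posterior mean of $\chi_q$ is
$$m_q(s)=\frac{\mathbb E_Z[\chi_q(Z)L(U_Os)]}{\mathbb E_Z[L(U_Os)]}.\tag{3}$$
A change of variables in $Z$ gives $m_q(S_O)=\chi_q(Z)m_q(\xi_O)$. Since $Z$ and $\xi$ are independent, these variables are orthogonal for distinct $q$. This proves the first identity.

Next, $S_v=\chi_{A^\top v}(Z)\xi_v$, where $\xi_v=\prod_j\xi_j^{v_j}$. The interaction space is therefore the orthogonal sum over $q$ of
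$$\chi_q(Z)\cdot\mathrm{span}\{\xi_v:|v|\le r,\ A^\top v=q\}.$$
Only the component $\widehat T(q)\chi_q$ of $T$ projects onto the $q$th summand. Finally, the variables $\mu^{-|v|}\xi_v$, including $v=0$, have the same Gram matrix as the $\psi_v$. The norms of the projections of $1$ therefore agree. □

For $y\in\mathbb F_2^m$, let $\nu_y$ be the product measure with means $(-1)^{y_j}\mu$. Define
$$\Lambda(A)=2^{-k}\sum_q\|\Pi_q1\|_\nu^2 .$$

**Lemma 1 (Average accessibility).** *With $z$ ranging over $\mathbb F_2^k$,*
$$\Lambda(A)=\max_{0\ne g\in V_r}\frac{(\mathbb E_\nu g)^2}{\sum_z\|g\|_{\nu_{Az}}^2},\qquad 1-\Lambda(A)=\min_{g\in V_r}\Big\{\|1-g\|_\nu^2+\sum_{z\ne0}\|g\|_{\nu_{Az}}^2\Big\}.\tag{4}$$
*For $k\ge1$ and every fixed target,*
$$1-2(1-\mathbb E\Lambda)\le\mathbb E\,\mathrm{Int}_r(T)^2\le\mathbb E\Lambda.\tag{5}$$

*Proof.* Split $g=\sum_qg_q$ according to the syndromes of its monomials. Parseval's identity in $z$ gives $\sum_z\|g\|_{\nu_{Az}}^2=2^k\sum_q\|g_q\|_\nu^2$. Maximizing separately in each $g_q$ shows that
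$$\max_g\Big\{2\mathbb E_\nu g-\sum_z\|g\|_{\nu_{Az}}^2\Big\}=\Lambda(A).$$
Rearranging gives the second identity in (4), and optimizing the scale of $g$ gives the first.

The law of $A$ is invariant under invertible changes of latent basis. Hence $\mathbb E\|\Pi_q1\|_\nu^2$ has a common value $a$ for $q\ne0$, and $\mathbb E\,\mathrm{Int}_r(T)^2=a$. Since $\Pi_01=1$, we have $\mathbb E\Lambda=2^{-k}+(1-2^{-k})a$. This gives (5). □

## B PAVING BY RANDOM COSETS

Let $M$ be a matrix indexed by a subset of $\mathbb F_2^m$. Define $M^A$ by keeping the entries with $A^\top v=A^\top w$ and setting the others to zero. This map is an average of conjugations by diagonal sign matrices, so it preserves the semidefinite order.

**Lemma 2 (Coset paving).** *Fix $\zeta>0$. For all large $m$, every $k\le m$, and every $M\succeq0$, with probability at least $1-4^{-m}$,*
$$\|M^A\|\le2^{\zeta m}\Big(\max_vM_{vv}+2^{-k}\|M\|\Big).$$
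*In particular, for fixed weights $w_v\ge0$, with the same probability,*
$$\max_q\sum_{A^\top v=q}w_v\le2^{\zeta m}\Big(\max_vw_v+2^{-k}\sum_vw_v\Big).\tag{6}$$

*Proof.* Fix a multiple $p$ of $4$ with $\zeta p\ge5$. Let $\tau$ be the normalized trace, and use it to define Schatten norms. Put $d=\max_vM_{vv}$ and $u=\tau(M^p)$.

One random column $y$ replaces $M$ by $(M+N)/2$, where $N=DMD$ and $D=\mathrm{diag}((-1)^{v\cdot y})$. This preserves positivity and the diagonal. Also $\mathbb EN=\mathrm{diag}(M)\preceq dI$.

Expand $\tau((M+N)^p)$ into words. The two pure words contribute $2u$. Every other word has a cyclic rotation beginning with $MN$. By Hölder's inequality, its trace is at most $\|MN\|_{p/2}\,u^{1-2/p}$.

The inequality of Lieb & Thirring (1976) states that $\mathrm{tr}(YXY)^j\le\mathrm{tr}(Y^jX^jY^j)$ for $X,Y\succeq0$ and integers $j\ge1$. With $j=p/4$, it gives the first step in
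$$\|MN\|_{p/2}^{p/2}\le\tau(M^{p/2}N^{p/2})\le\tfrac12\tau(M^{p-1}N+MN^{p-1})=\tau(M^{p-1}N).$$
For the second step, expand in eigenbases of $M$ and $N$ and use $2(ab)^{p/2}\le a^{p-1}b+ab^{p-1}$. The last step uses $N=DMD$.

The right side has expectation at most $d\,\tau(M^{p-1})\le d\,u^{1-1/p}$. By Jensen's and Young's inequalities,
$$\mathbb E\,\tau((M+N)^p)\le2u+2^pd^{2/p}u^{1-2/p^2}\le3u+2^pC_pd^p,$$
where $C_p\ge1$ depends only on $p$. Divide by $2^p$ and iterate over the $k$ columns:
$$\mathbb E\,\tau((M^A)^p)\le3^k2^{-pk}\|M\|^p+2C_pd^p .$$
The dimension is at most $2^m$, so
$$\mathbb E\|M^A\|^p\le2C_p6^m(d+2^{-k}\|M\|)^p.$$
By Markov's inequality, the failure probability is at most $2C_p(6/32)^m\le4^{-m}$. For (6), take $M_{vv'}=\sqrt{w_vw_{v'}}$. □

## C AMPLIFICATION WITHOUT INCREASING THE ORDER

Put $b=(1+\mu)/(1-\mu)$.

**Lemma 3 (Amplification).** *For every $\varepsilon>0$ there is $\gamma\in(0,\varepsilon]$ such that, for large $m$, some linear operator $\mathcal P$ preserves every $V_r$ and satisfies*
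$$\|\mathcal Pg-\mathbb E_\nu g\|_\nu\le2^{-\gamma m}\|g\|_\nu,\qquad \|\mathcal Pg\|_\pi\le2^{\varepsilon m}\|g\|_\pi$$
*for all $g$ and all product measures $\pi$ with coordinate means in $[-\mu,\mu]$.*

*Proof.* Choose $\sigma\in(0,1/4)$ with $H_2(2\sigma)+2\sigma\log(2+2\sqrt b)\le\varepsilon$. Since $H_2(\theta)=o(\sqrt\theta)$ as $\theta\to0$, we can choose $\theta\in(0,\sigma)$ with $H_2(\theta)<\sigma\log(1+\sqrt\theta)$.

Let $J=\lceil\theta m\rceil$ and $D=\lfloor\sigma m\rfloor$. With $\mathsf T_D$ the Chebyshev polynomial, use the standard construction
$$p(x)=\frac{\mathsf T_D\big(\frac{m+J-2x}{m-J}\big)}{\mathsf T_D\big(\frac{m+J}{m-J}\big)}\prod_{i=1}^J\Big(1-\frac xi\Big).$$
Then $\deg p\le2\sigma m$, $p(0)=1$, and $p$ vanishes on $1,\dots,J$. For integers $J<x\le m$,
$$|p(x)|\le2(1+\sqrt\theta)^{-D}\binom mJ\le2^{-\gamma m}$$
for some $\gamma\in(0,\varepsilon]$.

Let $E_j$ average the $j$th coordinate under $\nu$, and set $\mathcal P=p\big(\sum_j(I-E_j)\big)$. The $E_j$ are commuting orthogonal projections on $L_2(\nu)$, and each preserves $V_r$. The sum has spectrum in $\{0,\dots,m\}$, and its kernel consists of the constants. This proves the first bound.

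Newton's interpolation formula gives
$$\mathcal P=\sum_{S\subseteq[m],\ |S|\le2\sigma m}a_{|S|}\prod_{j\in S}(I-E_j),$$
where $a_s$ is the $s$th forward difference of $p$ at $0$. Thus $|a_s|\le2^s$. On each coordinate the density of $\nu$ with respect to $\pi$ is at most $b$, so $E_j$ has norm at most $\sqrt b$ on $L_2(\pi)$. The norm of $\mathcal P$ is therefore at most
$$2^{H_2(2\sigma)m}(2+2\sqrt b)^{2\sigma m}\le2^{\varepsilon m}.\qquad\square$$

## D PROOFS FOR THE INTERACTION CAPACITY

Let $\Psi:\mathbb R^F\to L_2(\nu)$ send the $v$th basis vector to $\psi_v$. Then $G_F=\Psi^*\Psi$. Put $K=\Psi\Psi^*$, and let $X_F$ have the spectral distribution of $K$ at the unit vector $1$. Thus
$$\mathbb Ef(X_F)=\langle1,f(K)1\rangle_\nu=(G_Ff(G_F))_{00}.$$
In particular, $X_F>0$ almost surely and $\varphi(F)=\mathbb E\log X_F$. Solving the quadratic minimization gives
$$\mathcal E_F(\lambda):=\min_{g\in V_F}\big\{\|1-g\|_\nu^2+\lambda\|g\|_{\mathrm u}^2\big\}=\mathbb E\frac{\lambda}{\lambda+X_F}.\tag{7}$$

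**Lemma 4 (Comparison).** *The function $\varphi$ is monotone under inclusion and additive under Cartesian products. If some $g\in V_F$ satisfies $\|1-g\|_\nu^2\le\Delta$ and $\|g\|_{\mathrm u}^2\le1/N$ with $N\ge1$, then*
$$\varphi(F)\ge(1-\Delta)\log N-3.$$

*Proof.* The operator $K$ tensorizes, which gives additivity. The integral representation of the logarithm gives
$$\varphi(F)\ln2=\int_0^\infty\Big(\frac1{1+\lambda}-\frac{\mathcal E_F(\lambda)}\lambda\Big)d\lambda.$$
Enlarging $F$ decreases $\mathcal E_F$, which proves monotonicity. Comparison with $F=\{0\}$ shows that the integrand is nonnegative. For the last claim, restrict the integral to $[1,N]$ and use $\mathcal E_F(\lambda)\le\Delta+\lambda/N$. □

*Proof of Proposition 2(i).* A product of balls of radii $r$ and $r'$ lies in the ball of radius $r+r'$. Hence
$$\varphi(n+n',r+r')\ge\varphi(n,r)+\varphi(n',r').$$
Also $0\le\varphi(n,r)\le n\varphi(1,1)=nC_\kappa$, with equality on the right when $r\ge n$. Fekete's lemma gives the limit and identifies it with the supremum, for every $\alpha\ge0$.

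Splitting into blocks of lengths $\lfloor\theta n\rfloor$ and $\lfloor(1-\theta)n\rfloor$ proves concavity on $[0,\infty)$. This implies continuity on $(0,\infty)$. Monotonicity and the endpoint values are immediate. Continuity at $0$ follows from part (ii), whose proof does not use it. □

Now let $F$ be the ball of radius $r=\lfloor\alpha m\rfloor$ in $\mathbb F_2^m$. For $\lambda=2^{tm}$, define
$$a(v)=\langle\psi_v,K(K+\lambda)^{-1}\psi_v\rangle_\nu .$$
Note that $a(0)=1-\mathcal E_F(\lambda)$.

**Lemma 5 (Spectral transition).**

*(i) If $t<\Phi(\alpha)$, then $\mathcal E_F(\lambda)\le2^{-\Omega(m)}$.*

*(ii) If $t>\Phi(\alpha)$, then $a(0)\le2^{-\Omega(m)}$.*

*(iii) If $t>\Theta(\alpha,\beta)$, then $a(v)\le2^{-\Omega(m)}$ uniformly over $|v|\ge\beta m$.*

*Proof.* (i) Choose $t'>t$ and a fixed $n$ with $\varphi(n,\lfloor\alpha n\rfloor)>t'n$. The ball $F$ contains a product $F'$ of $\lfloor m/n\rfloor$ copies of the corresponding small ball, padded with zeros. The variable $\log X_{F'}$ is a sum of i.i.d. bounded variables. By Hoeffding's inequality, it exceeds $t'm$ except with exponentially small probability. Now use (7) and $\mathcal E_F\le\mathcal E_{F'}$.

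(ii) Choose $t'\in(\Phi(\alpha),t)$, and take $\mathcal P$ and $\gamma$ from Lemma 3 with $\varepsilon=(t-t')/4$. Optimizing the scale of $g$ in (7) gives
$$a(0)=\max_{0\ne g\in V_r}\frac{(\mathbb E_\nu g)^2}{\|g\|_\nu^2+\lambda\|g\|_{\mathrm u}^2}.$$
Suppose $a(0)\ge2^{-\gamma m}$. Then some $g\in V_r$ has $\mathbb E_\nu g=1$ and $\|g\|_\nu^2+\lambda\|g\|_{\mathrm u}^2\le2^{\gamma m}$. Consequently,
$$\|1-\mathcal Pg\|_\nu^2\le2^{-\gamma m},\qquad\|\mathcal Pg\|_{\mathrm u}^2\le2^{(2\varepsilon+\gamma-t)m}\le2^{-t'm}.$$
Lemma 4 yields $\varphi(m,r)\ge(1-2^{-\gamma m})t'm-3$. For large $m$ this contradicts $\varphi(m,r)\le m\Phi(\alpha)$.

(iii) Fix $x$ for which the expression in (1) is less than $t$. On one coordinate, let $K_x=\psi_0\psi_0^*+x\psi_1\psi_1^*$. Its trace is $1+x$ and its determinant is $x(1-\kappa)$, so its eigenvalues are $\omega_\pm(x)$. Hence $\log K_x=\ell_x(K_x)$. Its quadratic form takes the value $1+\kappa x$ at $\psi_0$ and $\kappa+x$ at $\psi_1$.

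We have
$$K\preceq x^{-r}\sum_{w\in\mathbb F_2^m}x^{|w|}\psi_w\psi_w^*=x^{-r}K_x^{\otimes m}.$$
The map $u\mapsto u/(u+\lambda)$ is operator monotone. So $a(v)\le\mathbb E[X/(X+\lambda)]$, where $X$ has the spectral distribution of the right side at $\psi_v$. Apart from a constant, $\log X$ is a sum of $m$ independent bounded variables. Its mean is
$$r\log\tfrac1x+(m-|v|)\,\ell_x(1+\kappa x)+|v|\,\ell_x(\kappa+x).$$
The function $\ell_x$ is affine and increasing, and $(1+\kappa x)-(\kappa+x)=(1-\kappa)(1-x)$. The mean is therefore at most $m$ times the expression in (1). Hoeffding's inequality completes the proof. □

*Proof of Proposition 2(ii)–(iv).* Lemma 5(i) and Lemma 5(iii) with $\beta=0$ imply $\Phi(\alpha)\le\Theta(\alpha,0)$. Taking $x=1$ gives $\Theta(\alpha,0)\le C_\kappa$.

The argument of $\ell_x$ in (1) is a convex combination of two Rayleigh quotients of $K_x$. It lies in $[\omega_-,\omega_+]$, where $\ell_x\le\log$. Therefore, for every $x\in(0,1]$,
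$$\Theta(\alpha,\beta)\le\log\big(1+\kappa x-\beta(1-\kappa)(1-x)\big)+\alpha\log\tfrac1x.\tag{8}$$
At $\beta=0$ and $x=\alpha/(1-\alpha)$, the right side is strictly less than $\log(1+x)+\alpha\log(1/x)=H_2(\alpha)$. This proves (ii).

For (iii), the upper bound is (8) with $\beta=0$ and $x=\alpha/\kappa$. For the lower bound, let $g$ be the average of $\mu^{-r}\psi_v$ over the vectors of weight $r$ in $\mathbb F_2^n$. Then $\mathbb E_\nu g=1$ and $\|g\|_{\mathrm u}^2=1/N$, where $N=\binom nr\kappa^r$. For independent uniform $r$-subsets $v,w$,
$$\|g\|_\nu^2=\mathbb E\,\kappa^{-|v\cap w|}\le\sum_i\binom ri\Big(\frac{(\kappa^{-1}-1)r}{n}\Big)^i\le e^{(\kappa^{-1}-1)r^2/n}.$$
Whenever $N\ge1$, Lemma 4 gives
$$\varphi(n,r)\ge\big(2-e^{(\kappa^{-1}-1)r^2/n}\big)\log\Big(\binom nr\kappa^r\Big)-3.\tag{9}$$
Fix $r$, take $n=\lceil r/\alpha\rceil$, and let $\alpha\to0$. Then
$$\Phi(\alpha)\ge\frac{\varphi(n,r)}n\ge\alpha\log\frac\kappa\alpha+\alpha\,\frac{\log(r^r/r!)-3}{r}+o(\alpha).$$
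The last fraction tends to $\log e$ as $r\to\infty$, proving (iii).

For (iv), symmetry of $Q$ gives $C=\mathbb E_Qh(s^2)$ and $C_\kappa=h(\kappa)$, where
$$h(u)=\frac1{\ln2}\sum_{j\ge1}\frac{u^j}{2j(2j-1)}.$$
This function is strictly convex, so Jensen's inequality gives the claim. □

## E PROOFS OF THE ALL-OR-NOTHING LAWS

We use the random linear coding theorem (Gallager, 1968). On a binary-input symmetric channel, a uniformly random linear encoder of length $n$ and limiting rate below $C$ has expected maximum-likelihood block error $2^{-\Omega(n)}$.

### E.1 LOCAL PROBES

*Proof of Theorem 1.* For (ii), apply the coding theorem to the set $O$ of the first $\lceil(R/C+\varepsilon)m\rceil$ coordinates. By Markov's inequality, the block error $P_e$ is $2^{-\Omega(m)}$ with high probability. Estimating $\chi_q$ from the decoded message shows that $1-\mathrm{Acc}_O(\chi_q)^2\le4P_e$ for every $q\ne0$. Apply Proposition 1.

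For (i), assume $\varepsilon<R/C$. By monotonicity it suffices to consider $|O|=\lfloor(R/C-\varepsilon)m\rfloor$. Put $t=R-C\varepsilon/2$. With $L$ as in (3), let $L'=L\,\mathbf 1\{L\le2^{tm}\}$. Norms in this proof are taken under $Q^{\otimes O}$, which is invariant under sign changes.

The variable $\log(1+\xi_j)$ is integrable, is at most $1$, and has mean $C$. Chernoff's bound therefore gives
$$\Delta:=\|L-L'\|_1=\mathbb P\Big(\sum_{j\in O}\log(1+\xi_j)>tm\Big)\le2^{-\Omega(m)}.$$

For a function $f$ and $v$ supported in $O$, let $f_v(s)=\mathbb E_\sigma[\psi_v(\sigma)f(\sigma s)]$, where $\sigma$ is a uniform sign vector. These components are orthogonal, sum to $f$, and satisfy $f_v(\sigma s)=\psi_v(\sigma)f_v(s)$. Put $w_v=\|L'_v\|_2^2$. Then
$$\sum_vw_v=\|L'\|_2^2\le2^{tm}.$$
We have $L_v(s)=\prod_js_j^{v_j}$. Also, $|(L-L')_v(s)|$ is bounded by $\mathbb E_\sigma(L-L')(\sigma s)$, a function with values in $[0,1]$ and mean $\Delta$. Hence
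$$w_v\le2\kappa^{|v|}+2\Delta.$$

Since $|m_q|\le1$, formula (3) gives
$$\mathrm{Acc}_O(\chi_q)^2\le\big\|\mathbb E_Z[\chi_q(Z)L(U_O\,\cdot)]\big\|_1\le\Delta+\Big(\sum_{A^\top v=q}w_v\Big)^{1/2}.$$
If $q$ has no witness of weight below $\beta m$, we may replace $w_v$ by $w_v\mathbf 1\{|v|\ge\beta m\}$. These weights do not depend on $A$. Both their maximum and $2^{-k}$ times their sum are $2^{-\Omega(m)}$.

Apply (6) with a sufficiently small $\zeta$, and take a union bound over the at most $2^m$ sets $O$. The last display is then $2^{-\Omega(m)}$ for all such $O$ and $q$. Proposition 1 extends the bound to all the stated targets. □

### E.2 INTERACTION PROBES

*Proof of Theorem 2(i).* For $z\ne0$, the vector $Az$ is uniform. So $\mathbb E_A\|g\|_{\nu_{Az}}^2=\|g\|_{\mathrm u}^2$ for every fixed $g$. Let $F$ be the ball of radius $r$, and insert the minimizer of (7) into (4). This gives
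$$1-\mathbb E\Lambda\le\mathcal E_F(2^{Rm}).$$
Now apply Lemma 5(i) and (5). □

*Proof of Theorem 2(ii).* Choose $t$ with $\max\{\Phi(\alpha),\Theta(\alpha,\beta)\}<t<R$, and put $\lambda=2^{tm}$. Let $G$ be the Gram matrix of the ball of radius $r$, and let
$$\mathcal H=\{v:\beta m\le|v|\le r\}.$$
If $\mathcal H$ is empty, the accessibility of the stated targets is zero. Assume it is nonempty.

**Truncation.** Define
$$M=\lambda G(G+\lambda)^{-1}=\Psi^*\lambda(K+\lambda)^{-1}\Psi .$$
Then $0\preceq M\preceq G$ and $\|M\|\le\lambda$. In particular, $\sum_wM_{vw}^2\le\lambda M_{vv}\le\lambda$. The matrix $G-M$ is positive semidefinite with diagonal $a(v)$. Lemma 5(ii) and (iii) therefore give
$$|M_{vw}-\mu^{|v+w|}|\le\sqrt{a(v)a(w)}\le2^{-\Omega(m)},\qquad v,w\in\mathcal H\cup\{0\}.\tag{10}$$

Split $A=(A_1,A_2)$, where $A_1$ has $k_1=\lfloor(t+R)m/2\rfloor$ columns and $A_2$ has $k_2=k-k_1$ columns. Choose $0<\delta<\min\{\beta,1/2\}$ with $H_2(\delta)<t$. By a union bound, with high probability $\ker A_1^\top$ has no nonzero vector of weight below $\delta m$.

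By (10), we can choose $\theta>0$ such that $2^{-\theta m}$ bounds each of
$$2^{-k_1}\lambda,\qquad 2^{-k_2},\qquad M_{vw}^2\quad\big(v,w\in\mathcal H\cup\{0\},\ |v+w|\ge\delta m\big).$$
Every use of Lemma 2 below has $\zeta=\theta/10$.

**First group of columns.** Let $M_{\mathcal H}$ be the principal submatrix on $\mathcal H$, and let $N$ be the off-diagonal part of $(M_{\mathcal H})^{A_1}$. Lemma 2 gives, with high probability,
$$\|N\|\le3\cdot2^{0.1\theta m}.$$
For each $v\in\mathcal H$, apply (6) to the weights $M_{vw}^2\mathbf 1\{w\in\mathcal H,\ |v+w|\ge\delta m\}$, and take a union bound over $v$. All nonzero entries of $N$ join vectors at distance at least $\delta m$. Hence, with high probability,
$$\max_v(N^2)_{vv}\le2\cdot2^{-0.9\theta m}.$$

**Second group of columns.** Condition on such an $A_1$. The matrix $|N|=(N^2)^{1/2}$ is positive semidefinite, and $|N|_{vv}\le\sqrt{(N^2)_{vv}}$. Since $-|N|\preceq N\preceq|N|$, Lemma 2 applied to $|N|$ gives, with high probability,
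$$\|N^{A_2}\|\le\big\||N|^{A_2}\big\|\le2^{0.1\theta m}\big(\sqrt2\cdot2^{-0.45\theta m}+3\cdot2^{-0.9\theta m}\big)=o(1).$$
The diagonal entries of $M_{\mathcal H}$ are $1-o(1)$ by (10). Therefore
$$(M_{\mathcal H})^A\succeq\tfrac12I.\tag{11}$$
One more application of (6) gives, with high probability,
$$\max_q\sum_{v\in\mathcal H,\ A^\top v=q}M_{0v}^2\le2\cdot2^{-0.9\theta m}.\tag{12}$$

**Bounding the projection.** Suppose $q$ has no witness of weight below $\beta m$. Every $f$ in the range of $\Pi_q$ has the form $\Psi c$, with $c$ supported on $\{v\in\mathcal H:A^\top v=q\}$. By (11),
$$\|f\|_\nu^2=c^\top Gc\ge c^\top Mc\ge\tfrac12\|c\|_2^2.$$
Moreover,
$$\langle1,f\rangle_\nu=\langle K(K+\lambda)^{-1}1,f\rangle_\nu+\sum_vM_{0v}c_v.$$
The first term has absolute value at most $\sqrt{a(0)}\,\|f\|_\nu$. By (12), the second has absolute value at most $2\cdot2^{-0.45\theta m}\|f\|_\nu$. Thus $\|\Pi_q1\|_\nu\le2^{-\Omega(m)}$ for all such $q$ at once. Proposition 1 completes the proof. □

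### E.3 SHARPNESS AT EVERY ORDER

*Proof of Theorem 3.* Fix $m$ and $r$, and write $\bar\Lambda_k=\mathbb E\Lambda(A)$ when $A$ has $k$ columns. We have $\bar\Lambda_0=1$ and $2^{-k}\le\Lambda(A)\le2^{m-k}$. Define
$$k_c(m,r)=\max\{k:\bar\Lambda_k\ge1/2\}.$$
We claim that for each $\varepsilon>0$ there is $c>0$ such that, for large $m$ and uniformly in $r$,
$$\bar\Lambda_k\ge2^{-cm}\quad\text{and}\quad0\le k'\le k-\varepsilon m\qquad\Longrightarrow\qquad\bar\Lambda_{k'}\ge1-2^{-cm}.\tag{13}$$

Take $\mathcal P$ and $\gamma$ from Lemma 3 with parameter $\varepsilon/4$, and put $s=\gamma/3$.

**Concentration.** Changing one row of $A$ changes each measure $\nu_{Az}$ pointwise by a factor between $1/b$ and $b$. By the first identity in (4), it changes $\log\Lambda(A)$ by at most $\log b$. The bounded differences inequality (McDiarmid, 1989) gives
$$\mathbb P\big(|\log\Lambda-\mathbb E\log\Lambda|>sm\big)\le p_m:=2\exp\big(-2s^2m/\log^2b\big).$$
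The hypothesis of (13) implies $\mathbb P(\Lambda\ge2^{-cm-1})\ge2^{-cm-1}$. Choose $c<s$ small enough that this exceeds $p_m$. Then $\mathbb E\log\Lambda\ge-(c+s)m-1$. Consequently, $\Lambda\ge2^{-\gamma m}$ with probability at least $1-p_m$.

**Amplification.** On this event, (4) provides $g\in V_r$ with $\mathbb E_\nu g=1$ and $\sum_z\|g\|_{\nu_{Az}}^2\le2^{\gamma m}$. Since $\gamma\le\varepsilon/4$,
$$\|1-\mathcal Pg\|_\nu^2\le2^{-\gamma m},\qquad\sum_z\|\mathcal Pg\|_{\nu_{Az}}^2\le2^{3\varepsilon m/4}.$$

**Passing to a subcode.** Let $J$ be an independent, uniformly random $k\times k'$ binary matrix of rank $k'$. Then $AJ$ is a uniform $m\times k'$ matrix. Each nonzero $z$ lies in the range of $J$ with probability at most $2^{k'-k}\le2^{-\varepsilon m}$. Using $\mathcal Pg$ in the second identity of (4) for $AJ$ yields
$$1-\bar\Lambda_{k'}\le p_m+2^{-\gamma m}+2^{-\varepsilon m/4}.$$
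After decreasing $c$ if necessary, this proves (13).

Now use (13) with $\varepsilon/2$. Starting from $k_c$ shows that $\bar\Lambda_k\ge1-2^{-cm}$ for $k\le k_c-\varepsilon m$. If $k\ge k_c+\varepsilon m$ and $\bar\Lambda_k\ge2^{-cm}$, then (13) gives $\bar\Lambda_{k_c+1}>1/2$, a contradiction. The theorem follows from (5), after one more decrease of $c$. □

## F RANDOM DENSE THRESHOLDS

*Proof of Theorem 4.* Decodability follows from the coding theorem and Markov's inequality, as in Anonymous (2027). We also use the lower bound in their Theorem 4. For fixed $0<\beta<\alpha_\star$, the probability that some $Z_i$ has a witness of weight below $\beta m$ is at most $k\,2^{H_2(\beta)m-k}=o(1)$.

**Parts (i)–(iii).** Part (i) now follows from Theorem 1. Part (ii) follows from Theorem 2(ii) with $\alpha=1$, because $\Phi(1)=C_\kappa$ and $\Theta(1,\beta)\le C_\kappa$.

For (iii), let $0<\alpha<\alpha_-$. By monotonicity, $\Phi(\alpha)<R$ and $\Theta(\alpha,\alpha_\star)<R$. For fixed $x$, the expression in (1) is continuous in $\beta$. So $\Theta(\alpha,\beta)<R$ for some $0<\beta<\alpha_\star$, and Theorem 2(ii) applies.

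By concavity, $\Phi$ is strictly increasing until it reaches $C_\kappa$. Hence $\Phi(\alpha)>R$ for $\alpha>\alpha_+$. Apply Theorem 2(i), Markov's inequality, and a union bound over $i$.

**The inequalities (2).** Take $x=\alpha_\star/(1-\alpha_\star)$. As in the proof of Proposition 2(ii),
$$\ell_x(1+\kappa x)+\alpha_\star\log\tfrac1x<H_2(\alpha_\star)=R.$$
This proves the first inequality. Any $\alpha$ below the supremum in (2) has $\Theta(\alpha,0)<R$. Since $\Theta(\alpha,0)$ bounds both $\Phi(\alpha)$ and $\Theta(\alpha,\alpha_\star)$, the second inequality follows. The third holds by definition.

Finally, $\Phi$ is concave and, by Proposition 2(iii), is not linear. So $\Phi(\alpha)>\alpha C_\kappa$ on $(0,1)$, which gives the fourth.

**Exactness.** If $\Theta(\alpha_+,\alpha_\star)<R$, every $\alpha<\alpha_+$ satisfies the condition defining $\alpha_-$. Hence $\alpha_-=\alpha_+$.

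Now let $R\to0$. Then $\alpha_+\to0$ by (2), and
$$R=\alpha_+\log(e\kappa/\alpha_+)+o(\alpha_+).$$
For small $R$ this exceeds $H_2(\alpha_+/2)$, so $\alpha_\star\ge\alpha_+/2$. We may also assume $x=\alpha_+/\kappa\le1/2$. Inequality (8) then gives
$$\Theta(\alpha_+,\alpha_\star)\le\log\Big(1+\alpha_+-\frac{(1-\kappa)\alpha_+}4\Big)+\alpha_+\log\frac\kappa{\alpha_+}\le\alpha_+\log\frac{e\kappa}{\alpha_+}-\frac{(1-\kappa)\alpha_+}4 .$$
The right side is less than $R$ for all sufficiently small $R>0$. □

**Checking the criterion at a given rate.** One finite block can certify exactness. For $\mathrm{BSC}(0.05)$ we have $\kappa=0.81$. Take $R=0.117$. Inequality (9) gives $\varphi(500,10)>58.5$, so $\alpha_+\le0.02$. Also $\alpha_\star>0.0157$, and $x=0.025$ in (1) gives $\Theta(0.02,0.0157)<0.113<R$. At this rate, the interaction readout order is therefore exactly $(\alpha_++o(1))m$.
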